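# Uniform in bandwidth consistency of kernel type estimators without independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the uniform in bandwidth theorem of Dony, Einmahl and Mason holds for every adapted sequence whose accumulated conditional distributions are suitably dominated, with centering at conditional expectations. No stationarity, ergodicity or mixing is assumed, and nothing is lost in the rate or in the range of bandwidths. The unspecified constant of that theorem is replaced by an explicit one. For compactly supported kernels it is best possible, and it is attained by independent data. We apply the result to local polynomial regression of any degree with adaptive or null recurrent designs.

## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be random vectors in $\mathbb R^d\times\mathbb R^r$, where $d\ge1$ and $r\ge0$. Kernel estimators of densities, regression functions and conditional distribution functions are built from averages
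$$g_{n,h}(x)=\frac1{nh}\sum_{i=1}^n g\Big(\frac{x-X_i}{h^{1/d}},Y_i\Big),\qquad x\in\mathbb R^d,$$
with $g$ in some class $\mathcal G$. Since $h$ is usually selected from the data, one needs error bounds that hold for all bandwidths at once.

For i.i.d. data and one bandwidth sequence, the almost sure uniform rate of the density estimator goes back to Stute (1982) and Giné and Guillou (2002). Einmahl and Mason (2005) made it uniform in $h$. Theorem 2 of Dony, Einmahl and Mason (2006) treats i.i.d. data with a bounded density and any class $\mathcal G$ that is bounded in $L_\infty$ and $L_2$ and whose translates and dilates form a pointwise measurable class of VC type. It states that for $c>0$ and $0<h_0<1$, almost surely,
$$\limsup_{n\to\infty}\ \sup_{c\log n/n\le h\le h_0}\ \sup_{g\in\mathcal G}\frac{\sqrt{nh}\,\|g_{n,h}-\mathbb Eg_{n,h}\|_\infty}{\sqrt{|\log h|\vee\log\log n}}=:G(c)<\infty.\tag{1.1}$$

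Mason and Swanepoel (2011) and Mason (2012) extended (1.1) to more general classes, including unbounded ones. Varron (2008) and Varron and Van Keilegom (2011) found exact constants for continuous densities, on ranges where $nh/\log n\to\infty$ and $|\log h|/\log\log n\to\infty$. Portier (2026) gives finite sample bounds for all $h$, with $\log n$ in place of $|\log h|\vee\log\log n$. All these results concern independent observations.

For dependent data, Hansen (2008) treats stationary strongly mixing sequences along one bandwidth sequence, whose admissible size depends on the mixing rate. Escanciano (2020) studies uniformity in $h$, in probability, under absolute regularity. Wu, Huang and Huang (2010) split the estimator of a stationary process into a martingale and its compensator, a device we also use. Wang and Chan (2014) and Duffy (2015) obtain uniform rates in probability for nonstationary regressors. We know of no version of (1.1) for general dependent data that keeps both its rate and its range.

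We prove such a version here. Independence and identical distribution are replaced by an upper bound on the *sum* of the conditional distributions of the observations, and (1.1) is a special case. For example, let $K$ be a VC type kernel supported in $[-1/2,1/2]^d$ with $|K|\le\kappa$. Let $(X_i)$ be any sequence whose conditional densities given the past are at most $M$. With conditional centering and $\sigma^2=M\int K^2$, the limsup in (1.1) is at most
$$2\sigma\ \vee\ \frac{\sigma^2\sqrt c}{\kappa}H^{-1}\Big(\frac{\kappa^2}{c\sigma^2}\Big),\qquad\text{where } H(u)=(1+u)\log(1+u)-u,\quad u\ge0.$$

Conditional centering cannot be avoided in this generality, as a mixture of two i.i.d. sequences shows. We recover the ordinary centering for stationary sequences under a weak polynomial mixing condition.

Section 2 states the results and Section 3 proves them. Section 4 deals with local polynomial regression. The results we quote are stated in the Appendix.

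## 2 General consistency results

Suppose that $(Z_i)$ is adapted to a filtration $(\mathcal A_i)_{i\ge0}$, and let $P_i$ be the conditional distribution of $Z_i$ given $\mathcal A_{i-1}$. Fix a Borel set $S\subset\mathbb R^{d+r}$ and a nonrandom measure $\mu$ on $S$. Our assumption on the data is the following.

**(D)** There are finite random variables $0\le T_1\le T_2\le\cdots$, with $T_n$ measurable for $\mathcal A_{n-1}$, such that almost surely $\sum_{i\le n}P_i\le T_n\mu$ on $S$ for all $n$.

One may think of $T_n$ as an effective sample size. If almost surely $n^{-1}\sum_{i\le n}P_i\le\mu$ for all large $n$, let $T_n$ be the least $t\ge n$ with $\sum_{i\le n}P_i\le t\mu$. Then (D) holds and $T_n=n$ eventually.

We write $\mu(\varphi)=\int\varphi\,d\mu$, $\lambda$ for Lebesgue measure, and $\|\cdot\|_{\mathcal H}$ for the supremum of the absolute value over a class $\mathcal H$. Let $N(\epsilon,\mathcal H,\mu)$ be the least number of open $L_2(\mu)$ balls of radius $\epsilon$, centered in $\mathcal H$, that cover $\mathcal H$. For a class $\mathcal G$ of measurable functions put
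$$\mathcal F_h=\{g((x-\cdot)/h^{1/d},\cdot):g\in\mathcal G,\ x\in\mathbb R^d\},\qquad \mathcal F=\bigcup_{0<h\le1}\mathcal F_h,$$
and let $F$ be a finite measurable envelope of $\mathcal F$. We assume:

**(G.i)** Either $F\equiv\kappa>0$, in which case we set $p=\infty$, or $\mu(F^p)<\infty$ for some $2<p<\infty$.

**(G.ii)** For some $\sigma>0$, $\mu(\varphi^2)\le\sigma^2h$ for all $\varphi\in\mathcal F_h$ and $0<h\le1$.

**(F.i)** For some $C_0,\alpha>0$, $N(\epsilon\sqrt{Q(F^2)},\mathcal F,Q)\le C_0\epsilon^{-\alpha}$ for $0<\epsilon<1$ and all probability measures $Q$ with $0<Q(F^2)<\infty$.

**(F.ii)** Every member of $\mathcal F$ is the pointwise limit of a sequence from a fixed countable $\mathcal F^0\subset\mathcal F$.

Call $\theta\ge0$ an *entropy exponent* if for every $\delta>0$
$$\sup_{0<h\le1}h^{\theta}\,N\Big(\delta\sqrt h,\bigcup_{h/2\le h'\le h}\mathcal F_{h'},\mu\Big)<\infty.$$
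When $\mu$ is finite, $\theta=\alpha/2$ always qualifies, by (F.i).

Set $\gamma=1-2/p$ and $\ell(t,h)=|\log h|\vee\log\log t$. For $c>0$ define
$$M_n(\varphi)=\sum_{i=1}^n\big\{(\varphi1_S)(Z_i)-P_i(\varphi1_S)\big\},\qquad 
\Delta_n=\sup_{c(\log T_n/T_n)^\gamma\le h\le1}\frac{\|M_n\|_{\mathcal F_h}}{\sqrt{T_nh\,\ell(T_n,h)}},$$
and
$$\Gamma(\theta)=\begin{cases}\sigma\sqrt{2(1+\theta)}\ \vee\ \dfrac{\sigma^2\sqrt c}{\kappa}H^{-1}\Big(\dfrac{\theta\kappa^2}{c\sigma^2}\Big),&p=\infty,\\[2mm] \sigma\sqrt{2(1+\theta)},&p<\infty.\end{cases}$$

**Theorem 1.** *Assume (D), (G.i), (G.ii), (F.i) and (F.ii), with $\mu$ finite, and let $\theta$ be an entropy exponent. Then for every $c>0$, almost surely on $\{T_n\to\infty\}$,*
$$\limsup_{n\to\infty}\Delta_n\le\Gamma(\theta).$$

For i.i.d. data with bounded density $f$, take $S=\mathbb R^{d+r}$, $d\mu=f\,d\lambda$, $T_n=n$ and $\sigma^2=\|f\|_\infty\sup_g\int g^2$. This gives (1.1) under its original hypotheses, together with the bound $G(c)\le\Gamma(\alpha/2)$.

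With $T_n=n$, a finite $\mu$ is a tightness requirement on the data. The next theorem removes it in the variable $x$.

**Theorem 2.** *Let $S=\mathbb R^{d+r}$ and $\mu=\lambda\otimes\pi$, where $\pi$ is a finite measure on $\mathbb R^r$ (for $r=0$, $\mu$ is a multiple of $\lambda$). Assume (D) with $T_n\ge n$, (G.i) with $p=\infty$, (G.ii), (F.i) and (F.ii). Suppose that every $g(u,y)$ in $\mathcal G$ vanishes for $u\notin[-1/2,1/2]^d$. Then for every $c>0$, almost surely,*
$$\limsup_{n\to\infty}\Delta_n\le\Gamma(1).$$

To state a version with ordinary centering, let $(Z_i)_{i\in\mathbb Z}$ be stationary and ergodic, with $\mathcal A_i=\sigma(Z_j:j\le i)$. Let $\beta_k$ be the mean total variation distance between the law of $Z_k$ given $\mathcal A_0$ and the law of $Z_k$. It is at most the usual coefficient of absolute regularity.

**Corollary 1.** *Let the hypotheses of Theorem 1 or Theorem 2 hold for this sequence, with $S=\mathbb R^{d+r}$, $T_n=n$ and $p=\infty$. Suppose that the $P_i$ have Lebesgue densities bounded by a constant $M$, that $L:=\sup_g\int g^2<\infty$, and that $\sum_k\sqrt{\beta_k/k}<\infty$. Then the limsup in (1.1) is almost surely finite for every $c>0$, even with $h_0=1$.*

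**Remark 1 (the constant $\Gamma(1)$ cannot be lowered).** Take $d=1$, $r=0$, i.i.d. uniform variables on $[0,1]$, and $\mathcal G=\{1_{[-1/2,a)}:-1/2<a\le1/2\}$. Theorem 2 applies with $\mu=\lambda$, $T_n=n$ and $\sigma=\kappa=1$. The class $\mathcal F_h$ consists of the indicators of half-open intervals of length at most $h$. The choices $h=1/\log n$ and $h=c\log n/n$ in Fact A.4 show that $\limsup\Delta_n=\Gamma(1)$.

Multiplying $\mathcal G$ by $\kappa$ and using the uniform law on $[0,\kappa^2/\sigma^2]$ gives equality for every $(\sigma,\kappa,c)$. So the worst case in Theorem 2 already occurs for independent data.

**Remark 2 (finiteness of $\mu$, respectively $\pi$, cannot be dropped).** Let $d=r=1$. Consider finite words $w=(w_1,\dots,w_m)$, $m\ge0$, with $w_i\in\{1,\dots,2^i\}$, and assign to them disjoint unit intervals $V_w$. Split $V_w$ into $2^{m+1}$ equal intervals $I_{w'}$, indexed by the one-letter extensions $w'$ of $w$. Let $B_w$ be the union of the $I_{w'}$ over the nonempty prefixes $w'$ of $w$, so that $\lambda(B_w)<1$.

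The sets $B_w$ shatter no pair of points. Hence $\mathcal G=\{1_{[-1/2,1/2)}(u)1_{B_w}(y)\}$ satisfies all our conditions with $\mu$ equal to Lebesgue measure on $\mathbb R^2$.

Given the past, let $(X_i,Y_i)$ be uniform on $(0,1]\times V_w$, where $w$ is defined by $Y_{i-1}\in I_w$ and is empty for $i=1$. All conditional densities are at most 1, so (D) holds with $T_n=n$. If $Y_n\in I_w$, however, then $B_w$ contains $Y_1,\dots,Y_n$, while $\sum_{i\le n}P_i(\mathbb R\times B_w)=\sum_{i\le n}2^{-i}<1$. Thus $\|M_n\|_{\mathcal F_1}\ge n-1$, and even consistency fails.

## 3 Proof of Theorems 1 and 2

Below, $A$ denotes constants depending only on $C_0$ and $\alpha$, and $A_\eta$ may also depend on $\eta$. Their values may change from line to line. By (F.i), for every subclass $\mathcal H$ of $\mathcal F$ or of $\mathcal F-\mathcal F$, every finite measure $\nu$ and every $w>0$,
$$\log N(\sqrt w,\mathcal H,\nu)\le A\log\big(e+\nu(F^2)/w\big).\tag{3.1}$$

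### 3.1 A maximal inequality

Let $E\subset\mathbb R^{d+r}$ be a Borel set on which $F\le b$. Let $(\zeta_i)$ be an adapted sequence in $E\cup\{\partial\}$, where all functions vanish at the extra point $\partial$. Write $Q_i$ for the conditional law of $\zeta_i$ given $\mathcal A_{i-1}$, restricted to $E$. Assume that
$$\sum_{i\ge1}Q_i\le\nu\quad\text{a.s.}\tag{3.2}$$
for a finite nonrandom measure $\nu$ on $E$. Put $U_n(\varphi)=\sum_{i\le n}\{\varphi(\zeta_i)-Q_i(\varphi)\}$.

**Lemma 1.** *For each $n$ there is, on an extension of the probability space, a Poisson process $\Pi$ with intensity $\nu$ such that for all bounded measurable $\varphi$,*
$$\mathbb E[\Pi(\varphi)-\nu(\varphi)\mid\mathcal A_n]=(1-e^{-1})\,U_n(\varphi).$$

For independent variables, the device giving the factor $1-e^{-1}$ is Le Cam's Poissonization; see van der Vaart and Wellner (1996, Section 3.5). We combine it with conditionally independent copies, as in decoupling theory (de la Peña and Giné, 1999). Popov and Teixeira (2015) and Haghtalab, Roughgarden and Shetty (2021) embed dependent samples into Poisson or i.i.d. ones. The latter authors also use their embedding to control the remainder after passing to a net. For related convex comparisons in continuous time see Arnaudon, Breton and Privault (2008).

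*Proof.* Given $\mathcal A_n$, generate independently:

- Poisson variables $N_1,\dots,N_n$ of mean 1;
- points $\zeta_{i,j}$, $j\ge2$, drawn from the conditional law of $\zeta_i$ given $\mathcal A_{i-1}$;
- a Poisson process $\Pi_0$ with intensity $\nu-\sum_{i\le n}Q_i$.

Set $\zeta_{i,1}=\zeta_i$, let $\Pi_i$ be the restriction of $\sum_{j\le N_i}\delta_{\zeta_{i,j}}$ to $E$, and put $\Pi=\Pi_0+\dots+\Pi_n$.

For $\varphi\ge0$ let $u_i=1-Q_i(1-e^{-\varphi})$. The variable
$$G_i:=\mathbb E[e^{-\Pi_i(\varphi)}\mid\mathcal A_n]=e^{-1}\Big(1+e^{-\varphi(\zeta_i)}\sum_{k\ge1}\frac{u_i^{k-1}}{k!}\Big)$$
is $\mathcal A_i$-measurable, and $\mathbb E[G_i\mid\mathcal A_{i-1}]=e^{u_i-1}$. Successive conditioning therefore gives
$$\mathbb Ee^{-\Pi(\varphi)}=e^{-\nu(1-e^{-\varphi})}\,\mathbb E\prod_{i=1}^nG_ie^{1-u_i}=e^{-\nu(1-e^{-\varphi})}.$$
So $\Pi$ is Poisson with intensity $\nu$.

Since $\mathbb P(N_i\ge1)=1-e^{-1}$ and $\mathbb E(N_i-1)^+=e^{-1}$, for bounded $\varphi$ we have
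$$\mathbb E[\Pi_i(\varphi)\mid\mathcal A_n]=(1-e^{-1})\varphi(\zeta_i)+e^{-1}Q_i(\varphi).$$
Sum over $i$ and add the conditional mean of $\Pi_0(\varphi)$. $\square$

The usual moment bound for VC type classes contains a term $Ab\Lambda$, which is not negligible when $nh\asymp\log n$. We show by thinning that its coefficient can be made arbitrarily small.

**Lemma 2.** *Let $\Pi$ be Poisson with intensity $\nu$. Let $\mathcal D\subset\mathcal F-\mathcal F$ be countable with $\sup_{\mathcal D}\nu(\varphi^2)\le w$, and put $\Lambda=\log(e+\nu(F^2)/w)$. Then for every $\eta>0$,*
$$\mathbb E\|\Pi-\nu\|_{\mathcal D}\le A_\eta\sqrt{w\Lambda}+\eta b\Lambda.$$

*Proof.* Attach independent random signs $\epsilon_j$ to the points $W_j$ of $\Pi$. Put
$$R=\mathbb E\Big\|\sum_j\epsilon_j\varphi(W_j)\Big\|_{\mathcal D},\qquad\hat V=w+\sup_{\mathcal D}\Pi(\varphi^2),\qquad V=\mathbb E\hat V<\infty.$$
The points of the two signs form independent Poisson processes with intensity $\nu/2$. Jensen's inequality thus gives $\mathbb E\|\Pi-\nu\|_{\mathcal D}\le2R$.

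Apply Dudley's entropy bound given $\Pi$, using (3.1), and then the Cauchy–Schwarz and Jensen inequalities:
$$R\le A\,\mathbb E\sqrt{\hat V\log(e+\Pi(F^2)/w)}\le A\sqrt{V\Lambda}.\tag{3.3}$$
The same symmetrization applied to the squares, followed by the contraction principle, gives $V\le2w+AbR$. With (3.3) this yields
$$V\le A(w+b^2\Lambda).\tag{3.4}$$

Now let $m\ge e$. Realize $\Pi$ by keeping each point of a Poisson process $\Pi'$ of intensity $m\nu$ with probability $1/m$. Replacing $(\nu,w)$ by $(m\nu,mw)$ does not change $\Lambda$, so (3.4) gives $\mathbb E\sup_{\mathcal D}\Pi'(\varphi^2)\le A(mw+b^2\Lambda)$.

Given $\Pi'$, choose a minimal $\sqrt{mw}$-net $\mathcal N\subset\mathcal D$ for $L_2(\Pi')$. By (3.1), $\mathbb E\log|\mathcal N|\le A\Lambda$. Since $\Pi\le\Pi'$,
$$\sup_{\mathcal D}\Pi(\varphi^2)\le2mw+2\max_{\mathcal N}\Pi(\varphi^2).$$
Let $\tau=(\log m)/(4b^2)$. As $\varphi^2\le4b^2$, convexity gives $e^{\tau\varphi^2}-1\le m\varphi^2/(4b^2)$. Hence $\mathbb E[e^{\tau\Pi(\varphi^2)}\mid\Pi']\le\exp(\Pi'(\varphi^2)/(4b^2))$, and
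$$\mathbb E\Big[\max_{\mathcal N}\Pi(\varphi^2)\,\Big|\,\Pi'\Big]\le\frac{4b^2\log|\mathcal N|+\sup_{\mathcal D}\Pi'(\varphi^2)}{\log m}.$$
It follows that $V\le A(mw+b^2\Lambda/\log m)$. Insert this in (3.3) and take $m$ large. $\square$

Define
$$B(v,b,s)=\frac vbH^{-1}\Big(\frac{b^2s}{v}\Big)=\sqrt{2vs}\;\chi\Big(\frac{b^2s}v\Big),\qquad\chi(x)=\frac{H^{-1}(x)}{\sqrt{2x}}.$$
Since $H(u)/u^2=\int_0^1(1-t)(1+tu)^{-1}dt$, the function $\chi$ is continuous and increasing, with $\chi(0+)=1$. Also $H^{-1}(x)=o(x)$ as $x\to\infty$. Consequently
$$B(v,b,s)\le A_\eta\sqrt{vs}+\eta bs.\tag{3.5}$$

**Proposition 1.** *Assume (3.2). Let $\mathcal H\subset\mathcal F$ be such that $\sum_iQ_i(\varphi^2)\le v$ a.s. for each $\varphi\in\mathcal H$. Let $w,s,\eta>0$ and $u\ge1$, and put $N=N(\sqrt w,\mathcal H,\nu)$ and $\Lambda=\log(e+\nu(F^2)/w)$. Then, outside an event of probability at most $2Ne^{-s}+e^{-u}$,*
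$$\sup_n\|U_n\|_{\mathcal H}\le B(v,b,s)+A_\eta\sqrt{w\Lambda}+\eta b\Lambda+A(\sqrt{wu}+bu).\tag{3.6}$$

*Proof.* Let $\mathcal N\subset\mathcal H$ be a $\sqrt w$-net for $L_2(\nu)$ of size $N$. By Fact A.1, $\sup_n\|U_n\|_{\mathcal N}\le B(v,b,s)$ outside an event of probability at most $2Ne^{-s}$. The class
$$\mathcal D=\{\varphi-\psi:\varphi\in\mathcal F^0,\ \psi\in\mathcal N,\ \nu((\varphi-\psi)^2)<w\}$$
is countable. By (F.ii) and bounded convergence, $\|U_n\|_{\mathcal H}\le\|U_n\|_{\mathcal N}+\|U_n\|_{\mathcal D}$.

Put $\Xi=\|\Pi-\nu\|_{\mathcal D}$ and $q=A_0(\mathbb E\Xi+\sqrt{wu}+2bu)$, with $A_0$ from Fact A.2. That fact gives $\mathbb P(\Xi>xq)\le e^{-xu}$ for $x\ge1$, so $\mathbb E(\Xi-q)^+\le qe^{-u}$.

Lemma 1 gives $\frac12\|U_n\|_{\mathcal D}\le\mathbb E[\Xi\mid\mathcal A_n]$. By Jensen's inequality, the submartingale $(\frac12\|U_n\|_{\mathcal D}-q)^+$ has mean at most $qe^{-u}$ for every $n$. Doob's inequality now yields
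$$\mathbb P\Big(\sup_n\|U_n\|_{\mathcal D}>4q\Big)\le e^{-u}.$$
It remains to bound $\mathbb E\Xi$ by Lemma 2, with $\eta/(4A_0)$ in place of $\eta$. $\square$

### 3.2 Proof of Theorem 1

We use geometric blocks, as in Einmahl and Mason (2005) and Varron and Van Keilegom (2011), but we block the values of $T_n$ instead of $n$.

*Blocking.* Fix $1<\rho<2$ and $\eta,\delta\in(0,1)$. Constants $C$ may depend on everything except $j$ and $k$, and $k$ is always large. Put
$$t_k=\rho^k,\quad h_j=\rho^{-j},\quad\mathcal F^{(j)}=\bigcup_{h_{j+1}<h\le h_j}\mathcal F_h,\quad\ell_{jk}=\ell(t_k,h_j),\quad a_{jk}=\sqrt{t_kh_j\ell_{jk}}.$$
Let $J_k=\{j\ge0:h_j\ge c(\log t_k/t_k)^\gamma\}$, so that $|J_k|\le Ck$. For $t_{k-1}<T_n\le t_k$,
$$\Delta_n\le\rho^2\max_{j\in J_k}\|M_n\|_{\mathcal F^{(j)}}/a_{jk}.\tag{3.7}$$

If $p=\infty$, let $b_k=\kappa$ and $\omega=\kappa/\sqrt c$. If $p<\infty$, let $b_k=\eta(t_k/\log t_k)^{1/p}$ and $\omega=\eta/\sqrt c$. For $j\in J_k$ we have $\ell_{jk}\le\log t_k$, and therefore
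$$z_{jk}:=b_k\ell_{jk}/a_{jk}\le\omega.$$

Call $j\in J_k$ *fine* if $h_j\le t_k^{-\gamma/2}$, and *coarse* otherwise. For fine $j$ we have $\ell_{jk}\ge(\gamma/2)\log t_k$. For coarse $j$ we have $a_{jk}\ge t_k^{1/p+\gamma/4}$, so $b_k\log t_k/a_{jk}$ and $z_{jk}$ tend to 0 uniformly. In both cases
$$b_k\log t_k\le(2\omega/\gamma)\,a_{jk}.\tag{3.8}$$

*Stopping and truncation.* Let $E=S\cap\{F\le b_k\}$. Put $\zeta_i=Z_i$ if $T_i\le t_k$ and $Z_i\in E$, and $\zeta_i=\partial$ otherwise. Since $T_i$ is $\mathcal A_{i-1}$-measurable, $Q_i=1\{T_i\le t_k\}P_i|_E$. By (D), condition (3.2) holds with $\nu=t_k\mu|_E$.

When $T_n\le t_k$ we have $\|M_n-U_n\|_{\mathcal F}\le R_k$, where
$$R_k=\sum_i1\{T_i\le t_k\}\big\{(F1_{S\setminus E})(Z_i)+P_i(F1_{S\setminus E})\big\}.$$
If $p=\infty$, then $R_k=0$. Otherwise $\mathbb ER_k\le2t_k\mu(F1\{F>b_k\})$. As $b_k$ grows geometrically,
$$\sum_k\frac{\mathbb ER_k}{b_k\log t_k}\le2\eta^{-p}\int F\sum_kb_k^{p-1}1\{b_k<F\}\,d\mu\le C\mu(F^p)<\infty.$$
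By (3.8), $\max_{j\in J_k}R_k/a_{jk}\to0$ almost surely.

*The main estimate.* Apply Proposition 1 to $\mathcal H=\mathcal F^{(j)}$ with $b=b_k$ and
$$\begin{gathered}v=\sigma^2t_kh_j,\qquad w=\delta^2t_kh_j,\qquad u=3\log\log t_k,\\ s=(\theta+\eta)|\log h_j|+(1+\eta)\log\log t_k.\end{gathered}\tag{3.9}$$
Since $\theta$ is an entropy exponent and $\nu(F^2)\le Ct_k$,
$$N\le Ch_j^{-\theta},\qquad\Lambda\le2\ell_{jk}.\tag{3.10}$$
The exceptional probability is at most $Ch_j^\eta(\log t_k)^{-1-\eta}+(\log t_k)^{-3}$, which is summable over $j\in J_k$ and $k$. By the Borel–Cantelli lemma, almost surely (3.6) holds for all large $k$ and all $j\in J_k$.

By (3.8) and (3.10), the terms of (3.6) other than $B$ add up to at most $(A_\eta\delta+2\eta\omega+o(1))a_{jk}$, uniformly in $j$. With $y=s/\ell_{jk}$,
$$B(v,b_k,s)/a_{jk}=\sigma\sqrt{2y}\;\chi(yz_{jk}^2/\sigma^2).$$
For coarse $j$ we have $y\le1+\theta+2\eta$ and $z_{jk}\to0$. For fine $j$ we have $y\le\theta+2\eta$ and $z_{jk}\le\omega$. Hence, almost surely,
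$$\limsup_{k\to\infty}\max_{j\in J_k}\frac{\sup_n\|U_n\|_{\mathcal H}}{a_{jk}}\le\Gamma_\eta+A_\eta\delta+2\eta\omega,\tag{3.11}$$
where
$$\Gamma_\eta=\sigma\sqrt{2(1+\theta+2\eta)}\ \vee\ \sigma\sqrt{2(\theta+2\eta)}\;\chi\big((\theta+2\eta)\omega^2/\sigma^2\big).$$
In both cases of (G.i), $\Gamma_\eta\to\Gamma(\theta)$ as $\eta\to0$. Combine (3.7), (3.11) and the bound on $R_k$. Then let $\delta\to0$, $\eta\to0$ and $\rho\to1$ along sequences, in this order. $\square$

### 3.3 Proof of Theorem 2

Now $\mu$ is infinite, but few cubes can collect much conditional mass. We move these cubes, as they appear, into a fixed bounded set.

Keep the blocking notation of Section 3.2, with $p=\infty$. Formulas (3.7) and (3.8) remain valid. Fix $k$ and $j\in J_k$. Consider the $2^d$ lattice partitions of $\mathbb R^d$ into half-open cubes of side $2h_j^{1/d}$, shifted by the vectors in $\{0,h_j^{1/d}\}^d$. Each $\varphi\in\mathcal F^{(j)}$ vanishes outside $I\times\mathbb R^r$ for some cube $I$ of one of these partitions; we say that $\varphi$ *lives on* $I$. It suffices to treat one partition and the functions living on its cubes.

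*Classification of the indices.* Only indices with $T_i\le t_k$ are considered, and these satisfy $i\le t_k$. Put
$$e_i(I)=\sum_{m\le i}P_m(I\times\mathbb R^r),\qquad w_1=\delta^2t_kh_j,\qquad w_2=w_1/\log t_k.$$
Call $i$ *idle* for $I$ if $e_i(I)\le1$ and none of $X_1,\dots,X_{i-1}$ lies in $I$. An index that is not idle for $I$ has, for $I$,

- type 0 if $e_i(I)>w_1$;
- type 1 if $w_2<e_i(I)\le w_1$;
- type 2 if $e_i(I)\le w_2$.

All these properties are $\mathcal A_{i-1}$-measurable.

For $\varphi$ living on $I$, split $M_n(\varphi)$ into four sums accordingly. The idle indices give $I$ total conditional mass at most 1, and at most one of them has $X_i\in I$. Their sum is thus at most $2\kappa$ in absolute value, which is $o(a_{jk})$ uniformly in $j$.

Since $\sum_Ie_i(I)\le t_k$ and at most $t_k$ cubes are visited, the number of cubes for which type $l$ ever occurs is at most $n_l$, where
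$$n_0=\lceil t_k/w_1\rceil,\qquad n_1=\lceil t_k/w_2\rceil,\qquad n_2=\lceil2t_k\rceil.$$

*Moving the cubes.* Fix $l\in\{0,1,2\}$ and choose $n_l$ nonrandom target cubes of the partition, with union $D_l$. At the first index of type $l$ for a cube $I$, assign to $I$ the next unused target. Break ties by a fixed enumeration of the cubes. The assignments made up to index $i$ are $\mathcal A_{i-1}$-measurable.

If $T_i\le t_k$ and $i$ has type $l$ for the cube containing $X_i$, obtain $\zeta_i$ from $Z_i$ by translating this cube onto its target. Otherwise put $\zeta_i=\partial$. Each target is used by at most one cube, and $\mu$ is invariant under translations in $x$. So (D) gives (3.2) with $E=D_l\times\mathbb R^r$ and $\nu=t_k\mu|_E$. Note that
$$\nu(F^2)\le Ct_kh_jn_l.\tag{3.12}$$

Let $\mathcal H$ consist of the members of $\mathcal F^{(j)}$ that live on a target cube. The class $\mathcal F^{(j)}$ is translation invariant. Hence, when $T_n\le t_k$, the type $l$ part of $M_n(\varphi)$ is either zero or equal to $U_n(\varphi')$ for a translate $\varphi'\in\mathcal H$. It is therefore bounded by $\|U_n\|_{\mathcal H}$.

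*Type 0.* Use the parameters (3.9) with $\theta=1$. By (3.1) applied on a single target cube, the functions living on that cube are covered by $C$ balls of radius $\sqrt w$. Thus $N\le Cn_0\le C/h_j$. By (3.12), $\Lambda\le2\ell_{jk}$. So (3.10) holds, and the argument of Section 3.2 gives (3.11) with $\theta=1$.

*Types 1 and 2.* The indices of type $l$ give each cube total conditional mass at most $w_l$. We may therefore apply Proposition 1 with
$$b=\kappa,\qquad v=w=\kappa^2w_l,\qquad u=3\log\log t_k,\qquad s=\log N+u.$$
The exceptional probability is at most $3(\log t_k)^{-3}$, which is summable over $j\in J_k$ and $k$.

Put $L_1=\ell_{jk}$ and $L_2=\log t_k$. By (3.12), $\nu(F^2)/w$ is at most $C(\log t_k)/h_j$ for $l=1$, and at most $Ct_k\log t_k$ for $l=2$. Hence $\Lambda\le3L_l$, and $s\le AL_l$ by (3.1). By (3.5), the right side of (3.6) is at most
$$\kappa\big(A_\eta\sqrt{w_lL_l}+A\eta L_l+A\log\log t_k\big).$$
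Here $w_lL_l\le\delta^2a_{jk}^2$, and $\kappa L_l\le\kappa\log t_k\le2\omega a_{jk}$ by (3.8). So these two types contribute at most $(A_\eta\kappa\delta+A\eta\omega+o(1))a_{jk}$.

Add the four parts and use (3.7). Letting $\delta\to0$, $\eta\to0$ and $\rho\to1$ as before completes the proof. $\square$

### 3.4 Proof of Corollary 1

Let $f_i$ be the density of $P_i$ and $f$ that of $Z_1$. The sequence $\xi_i=f_{i+1}-f$ is stationary, adapted, centered and bounded in $L_2(\lambda)$.

The function $\mathbb E[\xi_{k-1}\mid\mathcal A_0]$ is the conditional density of $Z_k$ given $\mathcal A_0$, minus $f$. It is bounded by $M$, and its $L_1$ norm has mean $2\beta_k$. Hence $\mathbb E\|\mathbb E[\xi_{k-1}\mid\mathcal A_0]\|_2^2\le2M\beta_k$, and Fact A.3 applies.

For $\varphi\in\mathcal F_h$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{i\le n}\{P_i(\varphi)-\mathbb E\varphi(Z_i)\}\Big|\le\sqrt{Lh}\,\Big\|\sum_{i=0}^{n-1}\xi_i\Big\|_2=O\big(\sqrt{nh\log\log n}\big)\quad\text{a.s.},$$
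uniformly in $\varphi$ and $h$. Add this to the bound for $M_n$. $\square$

## 4 Application to local polynomial regression function estimators

### 4.1 The model and the estimator

Let $d=1$ and $Y_i=m(X_i)+\varepsilon_i$, where $(X_i,\varepsilon_i)$ is adapted. Let $I$ be a compact interval, $0<h_0\le1$, and let $J$ be the closed $h_0/2$-neighborhood of $I$. Suppose that $m$ has $q+1$ continuous derivatives on $J$, for some $q\ge0$. Let $K\ge0$ be right continuous and of bounded variation, with support in $[-1/2,1/2]$ and integral 1.

Write $V(u)=(1,-u,\dots,(-u)^q)^t$ and $u_i=(x-X_i)/h$. The local polynomial estimator $\hat m_{n,h}(x)$ is the first coordinate of the vector $\beta$ that minimizes $\sum_{i\le n}(Y_i-\beta^tV(u_i))^2K(u_i)$. We assume:

**(R.i)** Condition (D) holds for $Z_i=(X_i,\varepsilon_i)$, with $S=J\times\mathbb R$ and $\mu=\lambda|_J\otimes\pi$, where $\int(1+|y|^p)\,d\pi<\infty$ for some $2<p<\infty$.

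**(R.ii)** $\mathbb E[\varepsilon_i\mid\mathcal A_{i-1},X_i]=0$.

**(R.iii)** For some $c_0>0$, almost surely for all large $n$, $\sum_{i\le n}P_i(\cdot\times\mathbb R)\ge c_0T_n\lambda$ on $J$.

### 4.2 Uniform in bandwidth consistency

**Theorem 3.** *Assume (R.i)–(R.iii) and let $c>0$. Almost surely on $\{T_n\to\infty\}$, the estimator is eventually well defined throughout the range below, and*
$$\limsup_{n\to\infty}\ \sup_{c(\log T_n/T_n)^{1-2/p}\le h\le h_0}\ \frac{\sup_{x\in I}|\hat m_{n,h}(x)-m(x)|}{\sqrt{\ell(T_n,h)/(T_nh)}+h^{q+1}}<\infty.$$

*Proof.* Let $\mathcal G$ consist of the functions $(-u)^jK(u)$ and $y(-u)^jK(u)$, $0\le j\le2q$, with envelope $\|K\|_\infty(1+|y|)$. Conditions (G.i) and (G.ii) follow from (R.i), and (F.ii) follows from right continuity. Condition (F.i) holds by Fact A.5, since it is preserved under finite unions and under multiplication of a class and its envelope by a fixed function.

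Put $r_n(h)=\sqrt{\ell(T_n,h)/(T_nh)}$, which tends to 0 uniformly on our range. All estimates below are uniform in $x\in I$ and $h$. Theorem 1 gives $\|M_n\|_{\mathcal F_h}/(T_nh)=O(r_n(h))$. Consider
$$\mathcal S=\frac1{T_nh}\sum_{i\le n}V(u_i)V(u_i)^tK(u_i),$$
and let $\bar{\mathcal S}$ be obtained by conditioning the $i$th summand on $\mathcal A_{i-1}$. Then $\mathcal S-\bar{\mathcal S}=O(r_n(h))$.

By (R.i), $\bar{\mathcal S}$ is bounded. By (R.iii), it eventually dominates the positive definite matrix $c_0\int VV^tK\,d\lambda$. So $\mathcal S$ is eventually invertible, and both $\mathcal S$ and $\mathcal S^{-1}$ are bounded.

Let $\Theta_i$ be the remainder at $X_i$ of the Taylor expansion of $m$ of order $q$ around $x$. It is $O(h^{q+1})$ when $K(u_i)\ne0$. The estimator reproduces polynomials of degree $q$, so $\hat m_{n,h}(x)-m(x)$ is the first coordinate of
$$\mathcal S^{-1}\frac1{T_nh}\sum_{i\le n}V(u_i)K(u_i)(\varepsilon_i+\Theta_i).$$
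By (R.ii), the terms containing $\varepsilon_i$ have conditional mean zero, so they contribute $O(r_n(h))$. The other terms contribute $O(h^{q+1})$, because $(T_nh)^{-1}\sum_iK(u_i)$ is an entry of $\mathcal S$. $\square$

**Remark 3.** Let $X_i=\psi_i+\xi_i$, where $\psi_i$ is an arbitrary $\mathcal A_{i-1}$-measurable variable. Suppose that $\xi_i$, $\varepsilon_i$ and $\mathcal A_{i-1}$ are independent, and that $\varepsilon_i$ has a fixed centered law $\pi$ with finite $p$th moment. Suppose also that $\xi_i$ has a fixed density $\phi$ with Lipschitz logarithm, such as a Laplace, logistic or Student density.

Then (R.i)–(R.iii) hold with $T_n=\sum_{i\le n}\sup_{x\in J}\phi(x-\psi_i)$. By Lévy's conditional Borel–Cantelli lemma, $T_n\to\infty$ exactly when $J$ is visited infinitely often, and $T_n$ is then of the order of the number of visits. The choice $\psi_i=X_{i-1}$ covers recurrent random walks with such steps. Letting $\psi_i$ depend on earlier responses covers adaptive designs.

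## 5 Appendix

Dudley's entropy bound and the contraction principle for Rademacher sums are in Ledoux and Talagrand (1991). We have also used the following facts.

**Fact A.1** (a form of the inequality of Freedman, 1975). *Let $(\xi_i)$ be real and adapted, with $|\xi_i|\le b$ and $\sum_i\mathbb E[\xi_i^2\mid\mathcal A_{i-1}]\le v$. Then for $s>0$,*
$$\mathbb P\Big(\sup_n\Big|\sum_{i\le n}(\xi_i-\mathbb E[\xi_i\mid\mathcal A_{i-1}])\Big|>B(v,b,s)\Big)\le2e^{-s}.$$

Indeed, for $\tau>0$ the logarithm of the conditional moment generating function of the $i$th centered term is at most
$$\mathbb E[e^{\tau\xi_i}-1-\tau\xi_i\mid\mathcal A_{i-1}]\le b^{-2}(e^{\tau b}-1-\tau b)\,\mathbb E[\xi_i^2\mid\mathcal A_{i-1}].$$
The maximal inequality for nonnegative supermartingales, optimized in $\tau$, bounds each one-sided tail at $x$ by $\exp(-vb^{-2}H(bx/v))$.

**Fact A.2** (Reynaud-Bouret, 2003). *Let $\Pi$ be Poisson with finite intensity $\nu$. Let $\mathcal D$ be a countable class of functions with $|\varphi|\le b$ and $\nu(\varphi^2)\le w$, and put $\Xi=\|\Pi-\nu\|_{\mathcal D}$. For a universal constant $A_0$ and all $u>0$,*
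$$\mathbb P\big(\Xi>A_0(\mathbb E\Xi+\sqrt{wu}+bu)\big)\le e^{-u}.$$

**Fact A.3** (Cuny, 2017, Theorem 1.1). *Let $(\xi_i)$ be a stationary sequence of centered, square integrable $L_2(\lambda)$-valued variables over an ergodic invertible shift, adapted to a stationary filtration $(\mathcal A_i)$. If*
$$\sum_{k\ge1}k^{-1/2}\big(\mathbb E\|\mathbb E[\xi_{k-1}\mid\mathcal A_0]\|_2^2\big)^{1/2}<\infty,$$
*then $\|\xi_0+\dots+\xi_{n-1}\|_2=O(\sqrt{n\log\log n})$ almost surely.*

**Fact A.4** (Mason, Shorack and Wellner, 1983). *Let $\alpha_n$ be the uniform empirical process and $\omega_n(h)=\sup_{|t-s|\le h}|\alpha_n(t)-\alpha_n(s)|$. Almost surely, the ratio $\omega_n(h_n)/\sqrt{h_n|\log h_n|}$ has limsup $2$ if $h_n=1/\log n$, and converges to $\sqrt c\,H^{-1}(1/c)$ if $h_n=c\log n/n$.*

**Fact A.5** (Nolan and Pollard, 1987, Lemma 22). *The translates and dilates of a function of bounded variation on $\mathbb R$ satisfy (F.i) with a constant envelope.*
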